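# The Price of Stability in PointNet: Bottleneck Dimension under a Lipschitz Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

PointNet can approximate every Hausdorff-continuous function of a point set. This guarantee, however, does not control how strongly the network amplifies perturbations. In this paper we determine how wide the max pooling layer must be when the Lipschitz constants of the encoder and the decoder have product at most $L$. Write $\lambda=\log(1/\epsilon)$. For sets of any fixed size $n\ge5$ in a cube of fixed dimension, approximating all 1-Lipschitz set functions to accuracy $\epsilon$ takes bottleneck dimension
$$\Theta\big((1+\lambda/L)\log\lambda\big),$$
uniformly over $L\ge1+\delta$ for any fixed $\delta>0$. The threshold $n=5$ is sharp. For large sets, $\lambda\le n\le\epsilon^{-1/10}$, a different law holds: the dimension is $n^2\lambda(1+\lambda/\log 2L)$ up to a factor $O(\log n)$. Our encoders do not depend on the target, and each lower bound holds for one explicit target.

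## 1. Introduction

In this paper we study the approximation power of networks of the form
$$S\longmapsto\gamma\Big(\operatorname*{MAX}_{x\in S}h(x)\Big).\tag{1}$$
Here $S\subseteq[0,1]^m$ has $n$ points, $h$ takes values in $\mathbb R^K$, and MAX is the coordinatewise maximum. Qi, Su, Mo and Guibas [14] introduced this architecture. They proved that it approximates every Hausdorff-continuous set function once the *bottleneck dimension* $K$ is large enough. Their argument assigns one coordinate to each voxel, so accuracy $\epsilon$ for a Lipschitz target costs about $\epsilon^{-m}$ coordinates. Their theorem asserts only continuity of $h$ and $\gamma$.

Robustness is a main motivation for the architecture, and its usual certificate is the product $\operatorname{Lip}(h)\operatorname{Lip}(\gamma)$. This product bounds the response to a movement of the input points. With $h$ normalized, it also bounds the response to noise or rounding in the pooled vector. We therefore ask for the least $K$ that achieves accuracy $\epsilon$ with the product at most $L$.

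Our contributions are the following:

- We determine this dimension up to constant factors, jointly in $\epsilon$ and $L$, for every fixed $n\ge5$. In particular, keeping the Lipschitz constant of the target up to a factor $1+\delta$ takes $\Theta(\log\frac1\epsilon\,\log\log\frac1\epsilon)$ coordinates.
- We determine it up to a factor $O(\log n)$ for large point sets. There a budget $L$ saves only a factor of about $\log L$.
- We show that three or four points need only $\Theta(\log\frac1\epsilon)$ coordinates at a sufficiently large fixed budget, so the first law starts exactly at five points.

## 2. Related Work

**Universality of Set Networks.** Bueno and Hylton [3] extend the theorem of [14] to sets of unbounded size and characterize the approximable functions. Wagstaff et al. [19] show that exact representation by max pooling needs $K\ge n$. For sum pooling, see the approximation rates of Siegel et al. [16] and the dimension lower bounds of Syed et al. [18]. Sarangi et al. [15] study embeddings that preserve and reflect containment of multisets from an $N$-element ground set. They prove a $\log\log N$ lower bound by iterating the Erdős–Szekeres theorem, an argument that we also use. These works do not determine the dimension of max pooling under a Lipschitz budget.

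**Stability.** Nikolentzos and Skianis [13] bound the Hausdorff Lipschitz constant of (1) in terms of the constants of its two halves. Lipschitz-constrained universality is known for vector inputs [1] and for mean pooling [9]. Constraining both encoder and decoder is the viewpoint of stable manifold widths [5].

**Embeddings of the Hausdorff Metric.** Farach-Colton and Indyk [7] embed bounded-size point sets into $\ell_\infty$ with random coordinates, treating one distance scale at a time. The upper bound in our Theorem 2 follows their approach, with a union bound added. The contribution of that theorem is its lower bound. Backurs and Sidiropoulos [2] achieve constant dimension and constant distortion for fixed $n$ and $m$. Their map is not of max pooling form, so the growth that we prove is a cost of the architecture.

**Order Dimension.** Without a metric, the analogous problem asks for few linear orders of $N$ elements such that each element lies above any $n$ others in some order. For fixed $n\ge2$ the answer is $\Theta(\log\log N)$, by Spencer [17], with a lexicographic construction credited to Hajnal. For larger $n$, in a suitable range, it lies between the orders $n^2\log N/\log n$ (Kierstead [11]) and $n^2\log N$ (Füredi and Kahn [8]). For very large $L$ our bounds become continuous versions of these estimates. What is new here is the dependence on $L$.

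## 3. Problem Statement

Let $\Omega=[0,1]^m$ carry the Euclidean distance. Let $\mathcal X_n$ be the space of nonempty subsets of $\Omega$ with at most $n$ points, under the Hausdorff distance $d_H$. Sets with exactly $n$ points, the domain used in [14], are dense in $\mathcal X_n$, so both domains give the same problem.

We give $\mathbb R^K$ the maximum norm and write $\mathbf u(S)=\operatorname{MAX}_{x\in S}h(x)$. In this norm $\operatorname{Lip}(\mathbf u)=\operatorname{Lip}(h)$.

Define $K_n(\epsilon,L)$ as the least $K$ with the following property. For every 1-Lipschitz $f:\mathcal X_n\to\mathbb R$ there are Lipschitz maps $h:\Omega\to\mathbb R^K$ and $\gamma:\mathbb R^K\to\mathbb R$ such that
$$\operatorname{Lip}(h)\operatorname{Lip}(\gamma)\le L,\qquad \sup_{S\in\mathcal X_n}|f(S)-\gamma(\mathbf u(S))|\le\epsilon .$$
Both maps may depend on $f$. We always normalize so that $\operatorname{Lip}(h)\le1$ and $\operatorname{Lip}(\gamma)\le L$. Logarithms have base 2, and $\lambda=\log(1/\epsilon)$.

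## 4. Stable Max Pooling on Point Sets

We first describe what an encoder has to do (Sec 4.1), then how ours does it (Sec 4.2), and then state the results (Sec 4.3).

### 4.1. Properties of Stable Encoders

A family of real functions *lifts $x$ above $T$ by $\mu$* if some member $\phi$ satisfies $\phi(x)\ge\max_T\phi+\mu$. A point at distance $r$ from $T$ has to be lifted by about $r/L$ for the decoder to notice it. Three effects govern the cost.

- **Near points use up variation.** Lifting $x$ above $x\pm r$ requires a peak. At a typical location, a 1-Lipschitz function has such peaks at only $O(L)$ dyadic scales.
- **Far points require several peaks.** The coordinates that peak at $x$ must also lift it above two further points. This takes order $\log\lambda$ of them.
- **Large sets can guard every scale.** If $T$ has a point near $x$ at many scales, a coordinate is useful at only $O(\log 2L)$ dyadic scales.

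### 4.2. Encoder Architecture

For fixed $n$, the encoder is built from three components.

**Lexicographic Coordinates.** We start from the orders of [17], written as step functions on shifted grids.

**Coordinated Ramps.** Each jump must be replaced by a ramp. A steep ramp from a coarse scale can spoil comparisons at all finer scales, and a coordinate has to serve about $L$ scales. We therefore place the ramps of all coordinates jointly, so that every location is free of coarser ramps in most coordinates. This is the main step.

**Periodic Distance Functions.** Mixing with distances to lattices brings a constant budget down to $1+\delta$.

### 4.3. Theoretical Analysis

**Sets of fixed size.** Our main result gives the order of the bottleneck dimension at every budget bounded away from 1.

**Theorem 1.** *Fix $m\ge1$, $n\ge5$ and $\delta>0$. There are $c,C,\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and $L\ge1+\delta$,*
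$$c\Big(1+\frac\lambda L\Big)\log\lambda\ \le\ K_n(\epsilon,L)\ \le\ C\Big(1+\frac\lambda L\Big)\log\lambda .$$

Thus the $\epsilon^{-m}$ voxels can be replaced by $O(\lambda\log\lambda)$ coordinates with almost no loss in the Lipschitz constant. The smallest possible order, $\log\lambda$, is attained exactly when $L=\Omega(\lambda)$.

**Large sets.** When there are as many points as scales, the budget enters only through its logarithm.

**Theorem 2.** *Fix $m\ge1$ and $\delta>0$. There are $c,C,\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$, $L\ge1+\delta$ and $\lambda\le n\le\epsilon^{-1/10}$,*
$$\frac{c\,n^2\lambda}{\log n}\Big(1+\frac{\lambda}{\log 2L}\Big)\ \le\ K_n(\epsilon,L)\ \le\ C\,n^2\lambda\Big(1+\frac{\lambda}{\log 2L}\Big).$$
*The upper bound holds for every $n\ge1$.*

**The five-point threshold.** Theorem 1 fails for smaller sets.

**Proposition 3.** *For every $m$ there is $L_0$ such that $K_n(\epsilon,L)=\Theta(\lambda)$ as $\epsilon\to0$, for $n\in\{3,4\}$ and each fixed $L\ge L_0$.*

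In all three upper bounds one encoder serves every target. It also serves a target with any concave modulus of continuity $\omega$, with error $\omega(\epsilon)$. The proofs are in the supplementary material.

## 5. Conclusion

We have turned the universality of PointNet into a trade-off between accuracy, bottleneck dimension and stability. The trade-off is sharp for every fixed $n\ge5$ and sharp up to $O(\log n)$ for $\lambda\le n\le\epsilon^{-1/10}$. It concerns the pooled dimension and does not bound the number of weights in $h$ or $\gamma$. We leave open the factor $\log n$, the transition between the two laws, and the endpoint $L=1$.

## References

[1] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[2] A. Backurs, A. Sidiropoulos. Constant-distortion embeddings of Hausdorff metrics into constant-dimensional $\ell_p$ spaces. APPROX/RANDOM, 2016.

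[3] C. Bueno, A. Hylton. On the representation power of set pooling networks. NeurIPS, 2021.

[4] T. M. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.

[5] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. Found. Comput. Math., 2022.

[6] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998.

[7] M. Farach-Colton, P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. FOCS, 1999.

[8] Z. Füredi, J. Kahn. On the dimensions of ordered sets of bounded degree. Order, 1986.

[9] R. Hong, H. Ghoukasian, A. Kratsios. A maximally-stable Lipschitz regression formula from noisy samples on metric spaces with a ReLU-MLP realization on $\mathbb R^d$. arXiv:2609.03129.

[10] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inform. Theory, 1964.

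[11] H. A. Kierstead. On the order dimension of 1-sets versus $k$-sets. J. Combin. Theory Ser. A, 1996.

[12] E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc., 1934.

[13] G. Nikolentzos, K. Skianis. On the Lipschitz continuity of set aggregation functions and neural networks for sets. arXiv:2505.24403.

[14] C. R. Qi, H. Su, K. Mo, L. J. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. CVPR, 2017. arXiv:1612.00593.

[15] S. Sarangi, Y. Sverdlov, N. Dym, A. De. Monotone and separable set functions: Characterizations and neural models. NeurIPS, 2025. arXiv:2510.23634.

[16] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

[17] J. Spencer. Minimal scrambling sets of simple orders. Acta Math. Acad. Sci. Hungar., 1971.

[18] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

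[19] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne. On the limitations of representing functions on sets. ICML, 2019.

# Supplementary

## A. Overview

Sec B constructs the decoder and the components of the encoder. Secs C, D and E prove Theorem 1, Theorem 2 and Proposition 3. Throughout, $\epsilon$ is sufficiently small. A set is *$r$-separated* if its points are at mutual distance at least $r$.

## B. Network Construction Details (Sec 4.2)

### Decoder

We use McShane's formula [12].

**Lemma 4.** *Let $h$ be 1-Lipschitz, and suppose that for $S,T\in\mathcal X_n$,*
$$d_H(S,T)\ge\epsilon\ \Longrightarrow\ L\|\mathbf u(S)-\mathbf u(T)\|_\infty\ge d_H(S,T).\tag{2}$$
*If $f$ has a concave nondecreasing modulus of continuity $\omega$, then some $\gamma$ with modulus $t\mapsto\omega(Lt)$ satisfies $|f-\gamma\circ\mathbf u|\le\omega(\epsilon)$.*

*Condition (2) holds if the coordinates of $h$ lift $x$ above $T$ by $d(x,T)/L$ for all $x\in\Omega$ and $T\in\mathcal X_n$ with $d(x,T)\ge\epsilon$.*

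*Proof.* Put $\gamma(z)=\inf_{T\in\mathcal X_n}[f(T)+\omega(L\|z-\mathbf u(T)\|_\infty)]$. Subadditivity of $\omega$ gives the stated modulus. Taking $T=S$ gives $\gamma(\mathbf u(S))\le f(S)$. By (2), every $T$ satisfies
$$f(S)\le f(T)+\omega(L\|\mathbf u(S)-\mathbf u(T)\|_\infty)+\omega(\epsilon),$$
which gives the other inequality. For the last claim, exchange $S$ and $T$ if necessary and take $x\in S$ with $d(x,T)=d_H(S,T)$. ∎

### Reduction to the line

**Lemma 5.** *There are an integer $c_0=c_0(n,m)\ge0$ and $n(m-1)+1$ maps $\pi:\Omega\to[0,1]$, each 1-Lipschitz, with the following property. For all $x\in\Omega$ and $T\in\mathcal X_n$, one of the maps satisfies $|\pi(x)-\pi(y)|\ge8^{-c_0}|x-y|$ for every $y\in T$.*

*Proof.* Take $\pi(y)=\frac12+\langle v,y\rangle$, where the vectors $v$ have length $1/(2\sqrt m)$ and any $m$ of them are linearly independent. By compactness there is $c_0$ such that each unit vector $z$ has $|\langle v,z\rangle|<8^{-c_0}$ for at most $m-1$ of them. So the points of $T$ rule out at most $n(m-1)$ maps. ∎

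### Coordinated ramps

Fix an odd integer $q\ge3$ and let $\ell_j=8^{-j}/q$. A *cell of level $j$* is an interval $[i\ell_j,(i+1)\ell_j)$ with $i\in\mathbb Z$. It has eight children of level $j+1$.

The next lemma provides the densities along which jumps will be spread. Its basic move, in which one of two weights absorbs the other, is familiar from pivotal sampling [6].

**Lemma 6.** *Let $0\le a\le b$ be integers, let $B=b-a+1$, and let $R\ge1+\log B$ be an integer. Suppose that each cell $Q$ with level in $[a,b]$ is assigned a set $\mathcal K(Q)$ of $R$ labels from a finite set. Then there are step functions $w_{k,j}\ge0$ on $\mathbb R$, for each label $k$ and each $a\le j\le b$, such that:*

*(i) on a cell $Q$ of level $j$, the function $w_{k,j}$ has mean 1 if $k\in\mathcal K(Q)$ and vanishes otherwise;*

*(ii) $\sum_jw_{k,j}\le3B$ everywhere, for every $k$;*

*(iii) for each cell $Q$ of level $i\in[a,b]$, all but at most $4R$ labels $k$ satisfy $w_{k,j}=0$ on $Q$ for all $a\le j\le i$.*

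*Proof.* We place *tokens* in the cells, level by level. A token has a name $(k,j)$ and a weight in $\{1,2,4,\dots\}$. The *load* of $k$ in a cell is the total weight of the tokens there with label $k$. A label and its tokens are *heavy* in that cell if the load is at least $B$, and *light* otherwise.

A cell $Q$ of level $a$ receives a token $(k,a)$ of weight 1 for each $k\in\mathcal K(Q)$. We pass from a cell $Q$ of level $i<b$ to its children as follows.

1. Pair up light tokens of equal weight, leaving at most one of each weight unpaired.
2. In the four left children, double the first token of each pair and delete the second. In the four right children, do the opposite. Copy all other tokens unchanged.
3. Give each child $Q'$ a new token $(k,i+1)$ of weight 1 for each $k\in\mathcal K(Q')$.

Let $w_{k,j}(y)$ be the weight of $(k,j)$ in the level-$b$ cell containing $y$, or 0 if that token is absent. Step 2 preserves the mean weight of each token over the children. This proves (i).

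A light label has load at most $2(B-1)+1$ in a child. A heavy label stays heavy and gains at most 1 per level. This proves (ii).

Step 2 also preserves the total weight in each child. So every cell has total weight at most $RB$, and hence at most $R$ heavy labels. Light tokens have at most $1+\log B\le R$ distinct weights. If a cell has $\nu$ light tokens, each child therefore has at most $(\nu+R)/2+R$. By induction $\nu\le3R$. Thus at most $4R$ labels have a token in any given cell. A token $(k,j)$ with $j\le i$ that is absent from a level-$i$ cell is absent from all its descendants. This proves (iii). ∎

### Coordinates for a band of scales

**Lemma 7.** *There is $C_1=C_1(n,m)\ge1$ such that for all integers $0\le a\le b$, some family of at most $C_1\log(b+2)$ functions on $\Omega$, each 1-Lipschitz, lifts $x$ above $T$ by*
$$\frac{\min\{d(x,T),8^{-a}\}}{C_1(b-a+1)}$$
*whenever $x\in\Omega$, $T\in\mathcal X_n$ and $d(x,T)\ge8^{-b}$.*

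*Proof.* It suffices to treat $\Omega=[0,1]$. The general case follows by replacing $b$ with $b+c_0$ and composing with the maps of Lemma 5.

Put $B=b-a+1$. Fix an odd $q=q(n)$ so large that, with $s=\lceil\log(48q)\rceil$,
$$q>32n8^n,\qquad q\ge8n(s+1).$$

*Words.* There is a list of $R=O_n(\log(b+2))$ words $\sigma\in\{0,\dots,7\}^{\{0,\dots,b\}}$, with $R\ge1+\log B$, such that any prescription of digits in at most $n$ positions is met by at least $8^{-n}R/2$ entries. Indeed, for independent uniform words, Chernoff's bound shows that a given prescription fails with probability at most $\exp(-8^{-n}R/8)$. There are at most $(8b+9)^n$ prescriptions.

*Shifts.* We use shifted grids, as in [4]. For $\tau\in\{0,\dots,q-1\}$, a *$\tau$-interval of level $j$* is a set $\tau/q+8^{-j}[i,i+1)$ with $i\in\mathbb Z$. Its *digit* is $i\bmod8$. For fixed $\tau$ these intervals are nested across levels. Each is a union of $q$ cells of level $j$, and we say that $\tau$ *owns* the leftmost of these cells. Since $8^j$ is invertible modulo $q$, every cell has exactly one owner.

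The labels are the $qR$ pairs $k=(\tau,\sigma)$, where $\sigma$ is an entry of the list. Let $\mathcal K(Q)$ consist of the $R$ labels whose shift owns $Q$. Lemma 6 supplies $w_{k,j}$ for $a\le j\le b$. For $0\le j<a$, let $w_{k,j}$ be the indicator of the level-$j$ cells owned by $\tau$.

*Functions.* Define the amplitudes
$$\alpha_j=8^{-j}\min\{1,2^{j-a}\}.$$
They satisfy $\alpha_{j+1}\le\alpha_j/4$ and $\alpha_j\ge\min\{8^{-j},8^{-a}\}$. Let $H_{k,j}$ equal $\alpha_j$ on the level-$j$ $\tau$-intervals with digit $\sigma_j$, and 0 elsewhere. On each cell $[g,g+\ell_j)$ owned by $\tau$, put
$$h_{k,j}(y)=H_{k,j}(g-)+\frac{H_{k,j}(g)-H_{k,j}(g-)}{\ell_j}\int_g^yw_{k,j}.$$
Elsewhere put $h_{k,j}=H_{k,j}$. By (i), $h_{k,j}$ is continuous and piecewise linear with values in $[0,\alpha_j]$. Almost everywhere,
$$|h_{k,j}'|\le q\min\{1,2^{j-a}\}\,w_{k,j}.\tag{3}$$
By (ii), $h_k=\sum_{j=0}^bh_{k,j}$ has Lipschitz constant at most $q(1+3B)\le4qB$. Our family consists of the functions $h_k/(4qB)$.

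*Choice of a label.* Fix $x$ and $T$. For $y\in T$, let $p=p(y)$ be the least nonnegative integer with $8^{-p}\le|x-y|$. Then $p\le b$ and $|x-y|<8^{1-p}$. If $p\ge s$, then $\ell_{p-s}\ge8^{1-p}$, so $x$ and $y$ lie in equal or adjacent cells of level $p-s$. Let
$$W_y=\big([p-s,p]\cup[a-s,a]\big)\cap\mathbb Z_{\ge0}.$$
Call $\tau$ *bad* if, for some $y\in T$ and $j\in W_y$, it owns the level-$j$ cell of $x$ or of $y$. At most $4n(s+1)\le q/2$ shifts are bad. For every other shift,
$$h_{k,j}=H_{k,j}\ \text{ at both }x\text{ and }y\qquad(y\in T,\ j\in W_y).\tag{4}$$

Let $\tau$ be such a shift, and let $j_y$ be the first level at which $x$ and $y$ lie in different $\tau$-intervals. Then $j_y\le p$. We also have $j_y>p-s$. Otherwise a $\tau$-interval of level $p-s$ would begin in $(\min\{x,y\},\max\{x,y\}]$. Its first cell would contain $\max\{x,y\}$, and $\tau$ would be bad. Hence $j_y\in W_y$.

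The two $\tau$-intervals of level $j_y$ have different digits, because they are siblings if $j_y>0$ and adjacent if $j_y=0$. We require $\sigma_{j_y}$ to be the level-$j_y$ digit of $x$, for every $y\in T$. These requirements are consistent and concern at most $n$ positions.

Over all shifts that are not bad, at least $qR8^{-n}/4>8nR$ labels meet the requirements. For each $y$ with $p-s\ge a$, discard the labels that are exceptional in (iii) for the level-$(p-s)$ cell of $x$ or of $y$. This discards at most $8nR$ labels. Fix a remaining label $k$.

*The margin.* Fix $y\in T$ and write $\Delta_j=h_{k,j}(x)-h_{k,j}(y)$. By (4), $\Delta_{j_y}=\alpha_{j_y}$. The finer levels satisfy $\sum_{j>j_y}|\Delta_j|\le\alpha_{j_y}/3$. The levels $j<j_y$ are of three kinds.

- If $j\in W_y$, then $\Delta_j=0$ by (4).
- If $j\notin W_y$ and $j\ge a$, then $a\le j<p-s$. By the choice of $k$, $w_{k,j}$ vanishes between $x$ and $y$. So $\Delta_j=0$ by (3).
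- Otherwise $j<\min\{a,p\}-s$. By (3), the sum of $|\Delta_j|$ over these levels is at most
$$8^{1-p}\,q\,2^{\min\{a,p\}-s-a}=8q2^{-s}\alpha_p\le\alpha_p/6.$$

Since $\alpha_{j_y}\ge\alpha_p$, we obtain
$$h_k(x)-h_k(y)\ge\alpha_p/2\ge\min\{|x-y|,8^{-a}\}/16$$
for every $y\in T$. Dividing by $4qB$ completes the proof. ∎

### Budgets close to one

A family has *margin $\mu$ at scale $\rho$* if it lifts $x$ above $T$ by $\mu$ whenever $x\in\Omega$, $T\in\mathcal X_n$ and $d(x,T)\ge\rho$.

**Lemma 8.** *Let $0<\kappa\le1$ and $P\ge1$. Suppose that for every $\rho\in[\epsilon,\sqrt m]$, a family $\Phi_\rho$ of at most $P$ functions, each 1-Lipschitz, has margin $\kappa\rho$ at scale $\rho$. Then $K_n(\epsilon,1+\delta)=O_{m,\kappa,\delta}(P\lambda)$.*

*Proof.* Define $\eta$ by $1-4\eta=1/(1+\delta)$, and put $\Lambda=3/(\eta\kappa)$. Let $\Phi_\rho$ be empty for $\rho>\sqrt m$. For each $\rho=2^i\epsilon\le\sqrt m$ with $i\ge0$, take all functions
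$$\psi=(1-\eta)g_w+\eta\phi,\qquad g_w(y)=-d(y,\,w+3\Lambda\rho\,\mathbb Z^m).$$
Here $\phi\in\Phi_{\Lambda\rho}\cup\{0\}$, and $w$ ranges over an $\eta\rho$-net of $[0,3\Lambda\rho]^m$ of size $O_{m,\kappa,\delta}(1)$. These functions are 1-Lipschitz, and there are $O(P\lambda)$ of them.

Suppose that $r=d(x,T)\in[\rho,2\rho)$. Choose $w$ so that a point $v$ of its shifted lattice is within $\eta\rho$ of $x$. Call $y\in T$ *far* if $|x-y|\ge\Lambda\rho$. Choose $\phi$ that lifts $x$ above the far points by $\kappa\Lambda\rho$, or $\phi=0$ if there are none.

For far $y$, since $g_w\le0$,
$$\psi(x)-\psi(y)\ge-\eta\rho+3\rho>r.$$
For any other $y\in T$ we have $|y-v|<3\Lambda\rho/2$, so $v$ is its nearest lattice point. Hence
$$\psi(x)-\psi(y)\ge(1-\eta)(|x-y|-2\eta\rho)-\eta|x-y|\ge(1-4\eta)r.$$
Now apply Lemma 4. ∎

## C. Proof of Theorem 1 (Sec 4.3)

### Upper bound

Let $J=\lceil\lambda/3\rceil$ and $L_1=2\sqrt m\,C_1$.

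Suppose first that $L\ge L_1$, and put $\beta=\min\{\lfloor L/L_1\rfloor,J\}$. Take the union of the families of Lemma 7 for $(a,b)=(i\beta,(i+1)\beta)$, $0\le i<\lceil J/\beta\rceil$. Since $b\le2J$, this gives $O((1+\lambda/L)\log\lambda)$ functions. Every $r\in[\epsilon,\sqrt m]$ satisfies $8^{-b}\le r\le\sqrt m\,8^{-a}$ for one of these pairs. So a point at distance $r$ from $T$ is lifted by at least
$$\frac{r}{\sqrt m\,C_1(\beta+1)}\ge\frac rL,$$
and Lemma 4 applies.

Suppose next that $1+\delta\le L<L_1$. Given $\rho\in[\epsilon,\sqrt m]$, use Lemma 7 with $a=b$ equal to the least nonnegative integer such that $8^{-b}\le\rho$. This gives $O(\log\lambda)$ functions with margin $\rho/(8\sqrt m\,C_1)$ at scale $\rho$. Lemma 8 yields $K_n(\epsilon,L)=O(\lambda\log\lambda)$, as required.

### Lower bound

Identify $[0,1]$ with an edge of $\Omega$. For $n\ge2$ define
$$F_n(S)=\inf_{T\in\mathcal X_{n-1}}d_H(S,T).$$
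This function is 1-Lipschitz on nonempty finite sets of any size.

**Lemma 9.** *Suppose that a normalized network with budget $L$ approximates $F_n$ within $\epsilon$ on $\mathcal X_n$. Let $8\epsilon\le r\le1/(2n)$. Let $T\cup\{x\}\subseteq[0,1]$ be $r$-separated, with $x\notin T$ and $1\le|T|\le n-1$. Then some coordinate $k$ satisfies $h_k(x)\ge\max_Th_k+r/(4L)$.*

*Proof.* Since $2nr\le1$, we can enlarge $T$ to exactly $n-1$ points while keeping the separation. Let $S=T\cup\{x\}$. A set at Hausdorff distance less than $r/2$ from $S$ has at least $n$ points. So $F_n(S)\ge r/2$, while $F_n(T)=0$. Hence
$$L\|\mathbf u(S)-\mathbf u(T)\|_\infty\ge r/2-2\epsilon\ge r/4.$$
The $k$th coordinate of $\mathbf u(S)-\mathbf u(T)$ is the positive part of $h_k(x)-\max_Th_k$. ∎

Now let $n\ge5$, and let a normalized network of dimension $K$ approximate $F_5$ on $\mathcal X_n\supseteq\mathcal X_5$. For this part put $J=\lfloor\lambda\rfloor-3$.

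*A scale with few peaks.* For $J/2\le j\le J$, let $D_j$ be the set of the $2^{j-1}$ odd multiples of $2^{-j}$ in $[0,1]$. For $x\in D_j$ and $r=2^{-j}$, define
$$A(x)=\big\{k:\ h_k(x)\ge\max\{h_k(x-r),h_k(x+r)\}+r/(4L)\big\}.$$
Let $\mu_j$ be the mean of $|A(x)|$ over $D_j$. The variation
$$V_{k,j}=\sum_{i=1}^{2^j}\big|h_k(i2^{-j})-h_k((i-1)2^{-j})\big|$$
is at most 1 and is nondecreasing in $j$. Each $x\in D_j$ with $k\in A(x)$ contributes at least $2^{-j}/(2L)$ to $V_{k,j}-V_{k,j-1}$. Summing over $k$ and $j$ gives
$$\sum_{J/2\le j\le J}\mu_j\le4LK.\tag{5}$$
Fix $j$ with $\mu_j\le8LK/J$, and put $t=16LK/J$. By Markov's inequality, at least $2^{j-2}$ points $x\in D_j$ have $|A(x)|\le t$.

*Few points share the same peaks.* By the Erdős–Szekeres theorem, any sequence of $N^2+1$ reals has a weakly monotone subsequence of length $N+1$. Apply it to one coordinate after another. It follows that, for any set $A$ of coordinates, among more than $2^{2^{|A|}}$ points there are distinct $y,x,z$ with
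$$h_k(x)\le\max\{h_k(y),h_k(z)\}\quad\text{for all }k\in A.\tag{6}$$

Suppose that these three points lie in $D_j$ and that $A(x)=A$. Lemma 9 with $T=\{x-2^{-j},x+2^{-j},y,z\}$ gives a coordinate that belongs to $A(x)$ and violates (6). Therefore at most $2^{2^{|A|}}$ points of $D_j$ have $A(x)=A$.

There are at most $(K+1)^t$ sets $A$ of size at most $t$. Hence
$$J/2-2\le t\log(K+1)+2^t.$$
If $K\le J^2$ and $J$ is large, this forces $t\ge\frac12\log J$, that is,
$$K\ge\frac{J\log J}{32L}.$$
The same inequality is trivial if $K>J^2$.

Finally, apply (6) to $D_J$ with $A=\{1,\dots,K\}$, and Lemma 9 with $T=\{y,z\}$. This gives $2^{J-1}\le2^{2^K}$, so $K\ge\log(J-1)$. The two bounds together prove the theorem. ∎

## D. Proof of Theorem 2 (Sec 4.3)

### Upper bound

We use a random superimposed code [10] at each scale, in the manner of [7]. Fix $\rho\in[\epsilon,\sqrt m]$ and a maximal $\rho/4$-separated set $\mathcal N\subseteq\Omega$. Then $\log(|\mathcal N|+1)=O_m(\lambda)$, and a ball of radius $\rho/2$ contains at most $5^m$ points of $\mathcal N$.

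Put $\nu=5^mn$. Form $U\subseteq\mathcal N$ by including each point independently with probability $1/(\nu+1)$. With probability at least $1/(3(\nu+1))$, the set $U$ contains a given point and avoids a given set of at most $\nu$ others. There are at most $(|\mathcal N|+1)^{\nu+1}$ such demands. By a union bound, some $O_m(n^2\lambda)$ sets $U$ meet all of them.

Let $\phi_U(y)=\max\{0,\rho/2-d(y,U)\}$, with $\phi_\emptyset=0$. Suppose that $d(x,T)\ge\rho$. A net point within $\rho/4$ of $x$ is more than $\rho/2$ from $T$. So one of our sets $U$ contains it and avoids all net points within $\rho/2$ of $T$. Then $\phi_U(x)\ge\rho/4$ and $\phi_U=0$ on $T$. Thus the family has margin $\rho/4$ at scale $\rho$.

For $L<8$, apply Lemma 8. For $L\ge8$, take the union of these families over the scales $\rho=\epsilon(L/4)^i\le\sqrt m$, $i\ge0$. There are $O_m(1+\lambda/\log2L)$ such scales. If $r\in[\rho,\rho L/4]$, then $\rho/4\ge r/L$, so Lemma 4 applies.

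### Lower bound

Let a normalized network of dimension $K$ approximate $F_n$. Since $\lambda\le n$, we may assume that $K<n^4$. Put
$$M=\lceil2^{10}L\rceil,\qquad N=1+\Big\lfloor\frac{\lambda}{4\log M}\Big\rfloor,\qquad\rho_i=2^{-\lfloor\lambda/2\rfloor}M^{-i}.$$
Then $N\le1+\lambda/40\le n/8$ and $\rho_0<2\sqrt\epsilon$. Also $\rho_i\ge\epsilon^{3/4}$ for $i<N$.

*Random guards.* Let $x$ be uniform in $[0,1)$, and let $Z$ consist of $\lfloor n/2\rfloor$ further independent uniform points. Let $I_i$ be the interval containing $x$ in the partition of $[0,1)$ into half-open intervals of length $\rho_i$. These intervals are nested. Given $x$ and $Z$, choose independent uniform *guards* $y_i\in I_i$ for $0\le i\le N$.

For $-1\le i\le N$, let $\theta_{k,i}$ be the maximum of $h_k$ over $Z\cup\{y_0,\dots,y_i\}$. Define the events
$$G_{k,i}=\{h_k(x)>\theta_{k,i}\},\qquad G^+_{k,i}=\{h_k(x)>\theta_{k,i}+\rho_{i+1}\}.$$
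The events $G_{k,i}$ decrease with $i$. By symmetry between $x$ and the points of $Z$, we have $\Pr(G_{k,-1})\le2/n$.

Fix $0\le i<N$. Let $\mathcal B$ be the event that both $h_k(x)$ and $h_k(y_{i+1})$ exceed $\theta_{k,i}$. Since $h_k$ is 1-Lipschitz, $G^+_{k,i}\subseteq\mathcal B$. Given $Z$, $I_{i+1}$ and $y_0,\dots,y_i$, the points $x$ and $y_{i+1}$ are independent and uniform in $I_{i+1}$. So the event $\mathcal B\cap\{h_k(y_{i+1})\ge h_k(x)\}$ has probability at least $\Pr(\mathcal B)/2$. This event is contained in $G_{k,i}\setminus G_{k,i+1}$. Therefore
$$\Pr(G^+_{k,i})\le2\big(\Pr(G_{k,i})-\Pr(G_{k,i+1})\big).$$
The sum over $0\le i<N$ telescopes and is at most $4/n$. Hence we can fix $i<N$ such that the random set $A=\{k:G^+_{k,i}\text{ occurs}\}$ has expected size at most $4K/(nN)$.

*Many good configurations.* Put $t=16K/(nN)$ and $r=\rho_i/100$, so that $8\epsilon\le r\le1/(2n)$. Consider three conditions.

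1. $|A|\le t$. This fails with probability at most $1/4$.
2. The points $x,y_0,\dots,y_i$ are at mutual distance at least $r$. This fails with probability at most
$$\sum_{a=0}^i(i-a+1)\frac{2r}{\rho_a}\le\frac1{50}\sum_{d\ge0}(d+1)M^{-d}\le\frac18.$$
3. The point $x$ and the points of $Z$ are at mutual distance at least $2\rho_0$. This fails with probability at most $2n^2\rho_0\le1/8$.

Fix $Z$ so that all three hold with conditional probability at least $1/2$. Then at least half of the partition intervals of length $\rho_0$ contain a configuration $(x,y_0,\dots,y_i)$ that satisfies them. Keep at least half of those intervals, no two adjacent, and choose one such configuration in each.

Let $E$ be the set of chosen points $x$, and write $A(x)$ for the set $A$ of the configuration of $x$. Then $|A(x)|\le t$ and $|E|\ge1/(4\rho_0)>\epsilon^{-2/5}$. We claim:

$(*)$ *If $x\in E$, $Y\subseteq E\setminus\{x\}$ and $|Y|\le n/4$, then some $k\in A(x)$ satisfies $h_k(x)>h_k(y)$ for all $y\in Y$.*

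To see this, let $T$ be the union of $Z$, $Y$ and the guards $y_0,\dots,y_i$ of $x$. The set $T\cup\{x\}$ has at most $n/2+n/4+N+1\le n$ points. It is $r$-separated by conditions 2 and 3 and because the kept intervals are not adjacent. Lemma 9 gives a coordinate that lifts $x$ above $T$ by $\rho_i/(400L)>\rho_{i+1}$. This coordinate lies in $A(x)$, which proves $(*)$.

*Some $A(x)$ is large.* This step is a covering argument in the spirit of [11] and [15]. Let $s=\lfloor\lambda/(10\log n)\rfloor$, which is at least 1.

For a nonempty set $\Gamma$ of coordinates, say that $y$ *matches $x$ on $\Gamma$* if $h_k(y)\ge h_k(x)$ for at least half of the $k\in\Gamma$. Of any two points, one matches the other. So at most one point of $E$ is matched on $\Gamma$ by no other point of $E$. The number of sets $\Gamma$ of size at most $s$ is at most
$$(K+1)^s\le n^{4s}\le\epsilon^{-2/5}<|E|.$$
Hence there is $x\in E$ that is matched, on every nonempty $\Gamma$ of size at most $s$, by some other point of $E$.

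We now build a set $Y$. Start with the coordinates in $A(x)$. At each step let $\Gamma$ consist of $s$ remaining coordinates, or of all of them if fewer remain. Add to $Y$ a point of $E\setminus\{x\}$ that matches $x$ on $\Gamma$, and remove the coordinates in which that point is at least as high as $x$.

Each step removes at least $s/2$ coordinates until fewer than $s$ remain. After that, each step removes at least half of the rest. So all coordinates are removed with $|Y|\le2t/s+\log s+1$.

By $(*)$ we must have $|Y|>n/4$. Since $s\le n$ and $n\ge\lambda$ is large, $\log s+1\le n/8$. Thus $t\ge ns/16$, that is,
$$K\ge\frac{n^2sN}{256}.$$
Finally, $s\ge\lambda/(20\log n)$ and $N\ge\max\{1,\lambda/(44\log2L)\}$. This proves the lower bound. ∎

## E. Proof of Proposition 3 (Sec 4.3)

### Lower bound

Use the target $F_3$ and the sets $A(x)$ of Sec C. By Lemma 9 every $A(x)$ is nonempty. So (5) gives $K\ge(\lfloor\lambda\rfloor-3)/(8L)$.

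### Upper bound

By Lemmas 4 and 5, after changing $\epsilon$ and $L$ by constant factors, it suffices to work on $[0,1]$. We construct $O(\lambda)$ functions, each 2-Lipschitz, such that $\|\mathbf u(S)-\mathbf u(T)\|_\infty\ge r/32$ whenever $|S|,|T|\le4$ and $r=d_H(S,T)\ge\epsilon$.

Take the functions $\pm y$, the functions
$$\phi_{P,w}(y)=-d(y,w+P\mathbb Z)-y/12,$$
and their reflections under $y\mapsto1-y$. Here $P$ ranges over the integer powers of 2 in $[3\epsilon,16]$, and $w$ over the 128 multiples of $P/128$ modulo $P$.

Given $z\in[0,1]$ and $\rho\in[3\epsilon/8,1]$, choose $P\in[8\rho,16\rho)$ and a representative $w$ with $0\le z-w<\rho/8$. Then $\phi=\phi_{P,w}$ satisfies
$$\phi(z)-\phi(y)\ge\min\{|y-z|,\rho/8\}\quad\text{for }y\in[z-\tfrac32\rho,\,z-\tfrac12\rho]\cup[z,\infty).\tag{7}$$
Indeed, on the first interval the difference is at least $3\rho/8-\rho/8-\rho/8$. On $[z,z+3\rho]$ it equals $\frac{13}{12}(y-z)$. Beyond that it is at least $\rho/4-\rho/8$.

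By symmetry, assume that $x\in S$ has $d(x,T)=r$. If the minima or the maxima of $S$ and $T$ differ by at least $r/4$, then one of $\pm y$ suffices. Otherwise $x$ is more than $3r/4$ from both extreme points of $S$. Since $|S|\le4$, after a reflection $x$ is the second smallest point of $S$. Put $x_0=\min S$ and $\rho_*=x-x_0>3r/4$.

Suppose that $T$ has a point $z\in(x_0+\rho_*/2,\,x)$. Apply (7) with $\rho=z-x_0>3r/8$. All points of $S$ other than $x_0$ are at least $z+r$. So $z$ is lifted above $S$ by at least $3r/64$.

If there is no such point, every point of $T$ to the left of $x$ lies in
$$(x_0-r/4,\ x_0+\rho_*/2]\subseteq[x-\tfrac32\rho_*,\ x-\tfrac12\rho_*].$$
Then (7) with $z=x$ and $\rho=\rho_*$ lifts $x$ above $T$ by at least $3r/32$.

In both cases the pooled vectors differ by at least $r/32$. ∎
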